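\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Single-Spin Dynamics and Exact-Likelihood Variational Bayes\\ for the Ising Model in a Field at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

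\begin{abstract}
Bayesian inference for the two-parameter Ising model commonly replaces the likelihood by a pseudo-likelihood, since the Gibbs and Metropolis samplers can need exponential time to mix. We show that in a nonzero field this obstruction comes only from the initial state. For every nonnegative coupling matrix with bounded row sums, every temperature and every nonzero field, $t$ sweeps started from the configuration aligned with the field bring these samplers within Wasserstein distance $Knt^{-a}$ of equilibrium. The constants $K$ and $a>0$ depend neither on the graph nor on the number $n$ of spins. Total variation convergence in polynomial time follows, both from this state and from the data. Equilibrium autocorrelations obey the same power law, and no faster type of decay is possible in general. As an application, we construct a variational posterior whose Kullback--Leibler divergence from the exact posterior tends to zero, under a nondegeneracy condition, as soon as the total number of sweeps diverges.
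\end{abstract}

\section{Introduction}

The Ising model is the standard description of dependent binary data on a network. In its two-parameter form, one vector in $\{-1,1\}^n$ is observed, a nonnegative coupling matrix $A_n$ is known, and the inverse temperature $\beta>0$ and the field $B\neq0$ are unknown. The likelihood contains a sum over $2^n$ configurations. Kim, Bhattacharya and Maiti \cite{KBM} therefore based their variational Bayes procedure on the pseudo-likelihood. To simulate data and to regenerate images, they ran the single-spin Metropolis sampler, including at low temperature. Both choices lead to the same question: does that sampler reach equilibrium on their parameter space? If it does so quickly, the true likelihood need not be abandoned. We prove that it does, provided it starts from the data or from the configuration aligned with the field.

Statistical work on this problem falls into two groups. The first uses the pseudo-likelihood. Its maximizer is consistent under weak conditions \cite{Chatterjee,GM}, and central limit theorems are available \cite{Deb}. The associated posterior, however, generally has the wrong spread \cite{SF,Miller,AM}. The second group keeps the likelihood and simulates from the model \cite{GT,MGM}, often by a short run started at the data \cite{Hinton,Liang}. Guarantees for short runs, such as those of \cite{GHG}, assume replicated data and a spectral gap condition.

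On the sampling side, ferromagnets with a consistent field are tractable through their edge representations \cite{JS,FGW,CZ,FY}, in several regimes in nearly linear time. Less is known for the single-spin samplers that statisticians use. On general bounded-degree graphs they mix rapidly at high temperature, but beyond the tree uniqueness threshold they can be exponentially slow \cite{MS}. Positive results at low temperature are known for lattices \cite{MO}, for trees with plus boundary \cite{MSW}, and from suitable initial states on tori and random regular graphs \cite{GS}. See \cite{PS,GaSt} for recent work on sampling within a phase; the latter also builds on equilibrium disagreements. We know of no earlier result of this kind that covers arbitrary graphs at all temperatures.

{\em Methodological Contribution:} We give a variational algorithm that targets the exact posterior, with the prior and the bivariate normal family of \cite{KBM}. After computing the pseudo-likelihood estimator, it makes about $nt_n$ single-spin updates, where $t_n\to\infty$ arbitrarily slowly. The algorithm is a Monte Carlo Newton step of a familiar type \cite{GT}. What is new is its guarantee.

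{\em Theoretical Contribution:} Our main result, Theorem \ref{thm:main}, is a dimension-free polynomial rate of relaxation for all ferromagnets with bounded row sums in a positive field. It needs no assumption on geometry or temperature. The proof has three steps. We use the Lee--Yang theorem \cite{LY} to show that the two-replica clusters of Chayes, Machta and Redner \cite{CMR} have exponentially small probability of being large. We turn this into a transport inequality that remains useful when the spectral gap is exponentially small. We then compare the sampler with one whose field is lowered slowly. The use of Lee--Yang zeros to obtain clustering goes back to \cite{LP}, and the entropy method for annealing to \cite{Miclo}. Annealing under weak functional inequalities appears in \cite{HMRW}, and monotone comparison from the top state in \cite{FY}.

Section \ref{sec:model} defines the model, the dynamics and the algorithm. Section \ref{sec:main} states the results and outlines the proofs. Section \ref{sec:sharp} gives examples showing their limits. Complete proofs are in the Appendix.

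\section{Model and methods}\label{sec:model}

\subsection{Ising model}
Let $A_n$ be symmetric, with nonnegative entries and zero diagonal. For $\theta=(\beta,B)$ and $x\in\{-1,1\}^n$, put
\begin{equation}\label{eq:model}
\mu_\theta(x)=\exp\{\theta\cdot T(x)-\psi_n(\theta)\},\qquad
T(x)=\big(\tfrac12x^\top A_nx,\;M(x)\big)^\top,\qquad M(x)=\sum_ix_i,
\end{equation}
where $\psi_n$ is the logarithm of the normalizing constant. The map $x\mapsto-x$ reverses the sign of $B$, so we take the true field to be positive. Our results on dynamics hold for a larger class.

\begin{definition}[Ferromagnets in a field]
For $0<b\le1\le\Gamma$, let $\cF(\Gamma,b)$ be the set of pairs $(J,h)$, of any dimension $n$, such that $J$ is symmetric with zero diagonal,
\[
J_{ij}\ge0,\qquad \sum_jJ_{ij}\le\Gamma,\qquad b\le h_i\le\Gamma\qquad\text{for all }i,j.
\]
The associated measure is $\mu(x)\propto\exp(\tfrac12x^\top Jx+h\cdot x)$.
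\end{definition}

We write $\one$ for the all-plus vector and $x^C$ for $x$ with the spins in $C$ reversed, with $x^i=x^{\{i\}}$. Lipschitz constants refer to the Hamming distance $d$. The Wasserstein distance $W(\nu,\nu')$ is the least expected Hamming distance over couplings of $\nu$ and $\nu'$. By duality it is the supremum of $\E_\nu g-\E_{\nu'}g$ over $1$-Lipschitz $g$. It is at least the total variation distance $\TV(\nu,\nu')$.

\subsection{Single-spin dynamics}
Let $\ell_i(x)=(Jx)_i+h_i$. Spin $i$ flips at rate $c_i(x)=\phi(x_i\ell_i(x))$, where
\[
\phi(u)=(1+e^{2u})^{-1}\quad\text{(Gibbs)}\qquad\text{or}\qquad\phi(u)=\min(1,e^{-2u})\quad\text{(Metropolis)}.
\]
All results hold for both choices. The transition kernel $P_t$ is reversible for $\mu$. Running for time $t$ amounts to a Poisson$(nt)$ number of updates at uniformly chosen sites, so $t$ counts sweeps. With $\nabla_if(x)=f(x^i)-f(x)$, the Dirichlet form is
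\[
\cE(f,g)=\tfrac12\sum_i\E_\mu[c_i\,\nabla_if\,\nabla_ig].
\]

\subsection{Bayesian formulation}
We observe one sample $X\sim\mu_{\theta_0}$, where $\theta_0=(\beta_0,B_0)$ is fixed. As in \cite{KBM}, the prior $p$ makes $\log\beta$ and $B$ independent standard normal variables. Our target is the exact posterior
\[
\Pi(d\theta\mid X)\propto\mu_\theta(X)\,p(d\theta).
\]

\subsection{Variational inference}
Let $\mathcal Q^{\bf BN}$ be the family of laws under which $(\log\beta,B)$ is bivariate normal. The variational problem is to minimize $\KL(Q,\Pi(\cdot\mid X))$ over this family. We solve it approximately as follows.

\medskip
\noindent{\bf Algorithm 1} (input: the data $X$ and a run length $t$).
\begin{enumerate}
\item Maximize the pseudo-likelihood $\prod_i\mu_\theta(X_i\mid X_j,\,j\ne i)$. Let $\tilde\theta$ be a point of $n^{-1/2}\mathbb Z^2$ nearest to the maximizer.
\item Run the dynamics $(X_s)_{0\le s\le t}$ at parameter $\tilde\theta$ from $X_0=X$, and record
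\[
\bar T=\frac1t\int_0^tT(X_s)\,ds,\qquad
\hat S=\frac1t\int_0^t(T(X_s)-\bar T)(T(X_s)-\bar T)^\top ds.
\]
\item Put $\hat\theta=(\hat\beta,\hat B)=\tilde\theta+\hat S^{-1}(T(X)-\bar T)$ and $\hat D=\mathrm{diag}(1/\hat\beta,1)$. Return the law $\hat Q\in\mathcal Q^{\bf BN}$ under which
\[
(\log\beta,B)\sim N\big((\log\hat\beta,\hat B),\,\hat D\hat S^{-1}\hat D\big).
\]
\end{enumerate}
If some step is undefined, return the prior. The rounding is Le Cam's discretization device \cite[Section 5.7]{vdV}.

\section{Main Theoretical Results}\label{sec:main}

Let $R_i=\sum_jA_n(i,j)$, and let $\bar R$ be the average of the $R_i$.

\begin{assumption}[Bounded row sums]\label{as:rows}
$\max_iR_i\le\gamma$ for a constant $\gamma$.
\end{assumption}

Under Assumption \ref{as:rows}, model \eqref{eq:model} with $\beta,B>0$ belongs to $\cF(\Gamma,b)$ for $\Gamma=\max(1,\beta\gamma,B)$ and $b=\min(1,B)$. The next condition is used only for inference.

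\begin{assumption}[Nondegeneracy]\label{as:nondeg}
$\displaystyle\liminf_{n\to\infty}\frac1n\Big\{\sum_{i,j}A_n(i,j)^2+\sum_i(R_i-\bar R)^2\Big\}>0$.
\end{assumption}

This combines the two cases in which \cite{GM} prove $\sqrt n$-consistency of the pseudo-likelihood estimator. It is weaker than Assumption 3 of \cite{KBM}, and it includes lattices and regular graphs of fixed degree. We do not use Assumption 2 of \cite{KBM}. As printed, its first part forces $\bar R\to0$, which is incompatible with the other two assumptions there.

Throughout, $\kappa$ denotes a universal constant, and $K,c$ denote positive constants depending only on $\Gamma$ and $b$. Their values may change from line to line.

\begin{theorem}[Relaxation on every graph]\label{thm:main}
There is a universal constant $\kappa_0\ge2$ such that, with $a=b^4/(\kappa_0\Gamma^2)$, the following hold for every $(J,h)\in\cF(\Gamma,b)$ and $t\ge1$.
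\begin{enumerate}
\item[(i)] From the aligned state,
\[
\TV(P_t(\one,\cdot),\mu)\le W(P_t(\one,\cdot),\mu)\le Knt^{-a}.
\]
\item[(ii)] From a typical state, $\sum_x\mu(x)\,\TV(P_t(x,\cdot),\mu)\le Knt^{-a}$.
\item[(iii)] If $X_0\sim\mu$ and $g$ is $1$-Lipschitz, then $0\le\Cov(g(X_0),g(X_t))\le Knt^{-a}$.
\end{enumerate}
\end{theorem}

Thus $(K/\varepsilon)^{1/a}$ sweeps, a number independent of $n$, give a configuration that can be coupled with an exact sample so that on average at most $\varepsilon n$ spins differ. Total variation error $\varepsilon$ is reached after $(Kn/\varepsilon)^{1/a}$ sweeps. For the latter task the edge-based algorithms cited above can be faster, and Section \ref{sec:sharp} shows that this is unavoidable.

The proof rests on three lemmas, which are proved in Appendix \ref{app:A}. The first concerns the following construction from \cite{CMR}. For real $|z|\le b/2$, let $X$ and $X'$ be independent Ising samples with coupling $J$ and fields $h+z\one$ and $h-z\one$. Let $D=\{i:X_i\ne X'_i\}$. Open each pair $\{i,j\}\subset D$ with $X_i=X_j$ independently with probability $1-e^{-4J_{ij}}$. The connected components of $D$ under open pairs are the {\em swap clusters}. Write $\PP_z$ for the joint law.

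\begin{lemma}\label{lem:clusters}
There is a universal constant $\kappa_1\ge2$ such that, with $\alpha=b^4/(\kappa_1\Gamma)$, for all disjoint nonempty sets $C_1,\dots,C_k$,
\[
\PP_0(C_1,\dots,C_k\text{ are clusters})\le\PP_\alpha(C_1,\dots,C_k\text{ are clusters})\prod_{j=1}^k2e^{-\alpha|C_j|}.
\]
\end{lemma}

\begin{lemma}\label{lem:transport}
Let $(J,h)\in\cF(\Gamma,b)$, let $g$ be $1$-Lipschitz, let $\nu=f\mu$ be a probability measure with $f>0$, and let $R\ge1$ be an integer.
\begin{enumerate}
\item[(a)] $\log\E_\mu e^{\lambda(g-\E_\mu g)}\le Kn\lambda^2$ for all real $\lambda$. Hence $\Var_\mu g\le Kn$ and $W(\nu,\mu)\le K\sqrt{n\,\KL(\nu,\mu)}$.
\item[(b)] $W(\nu,\mu)\le Ke^{\kappa\Gamma R}\sqrt{n\,\cE(f,\log f)}+K\,\KL(\nu,\mu)+Kne^{-\alpha R/2}$.
\item[(c)] For every function $F$, $\Cov_\mu(F,g)\le K\sqrt n\,\big(e^{\kappa\Gamma R}\sqrt{\cE(F,F)}+e^{-\alpha R/4}\sqrt{\Var_\mu F}\big)$.
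\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:anneal}
Let $(J^u,h^u)$, $0\le u\le1$, be a line segment in $\cF(\Gamma,b)$, traversed at constant speed, with measures $\mu^u$. For $t\ge1$, start from $\mu^0$ and use the rates of $(J^{s/t},h^{s/t})$ at time $s$. The law $\nu_t$ at time $t$ satisfies
\[
\KL(\nu_t,\mu^1)\le Kn\,t^{-b^4/(\kappa\Gamma^2)}.
\]
\end{lemma}

Taking $J^0=0$ in Lemma \ref{lem:anneal} shows that simulated annealing from independent spins also succeeds throughout $\cF(\Gamma,b)$.

\medskip
\noindent{\bf Sketch of proof of Theorem \ref{thm:main}:}
By monotonicity, the chain started at $\one$ lies above equilibrium, so it suffices to bound its magnetization from above. It lies below a chain whose field starts large and decreases slowly to $h$. At a large field the dynamics is a contraction. During the decrease, Lemma \ref{lem:anneal} keeps the chain near equilibrium. The key point is that the entropy enters Lemma \ref{lem:transport}(b) linearly and not through its square root, so Gronwall's inequality loses only a constant factor. Part (iii) is Lemma \ref{lem:transport}(c) with $F=P_tg$. Details are in Appendix \ref{app:B}.

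\medskip
On graphs of bounded degree the estimate holds at each site separately.

\begin{corollary}[Local relaxation]\label{cor:local}
Suppose also that each row of $J$ has at most $\Delta$ nonzero entries. There are $K',a'>0$, depending only on $(\Gamma,b,\Delta)$, such that the chain $X^+$ started at $\one$ satisfies
\[
0\le\E X_t^+(i)-\E_\mu x_i\le K't^{-a'}\qquad\text{for all }i\text{ and }t\ge1.
\]
\end{corollary}

We now return to inference. Fix a closed ball $\cN\subset(0,\infty)^2$ centered at $\theta_0$. Choose $\Gamma$ and $b$ so that all the models with $\theta\in\cN$ lie in $\cF(\Gamma,b)$, and let $a$ be as in Theorem \ref{thm:main}. Let $I_n=\nabla^2\psi_n(\theta_0)/n$ be the Fisher information per spin.

\begin{theorem}[Recovery of the exact posterior]\label{thm:post}
Let Assumptions \ref{as:rows} and \ref{as:nondeg} hold, with $\beta_0>0$ and $B_0\ne0$. For any $t_n\to\infty$, the output of Algorithm 1 with run length $t_n$ satisfies
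\[
\KL\big(\hat Q,\Pi(\cdot\mid X)\big)=O_P\big(t_n^{-a/2}+n^{-1/2}\big).
\]
Moreover $(nI_n)^{1/2}(\hat\theta-\theta_0)$ converges in law to a standard bivariate normal, and $\hat S/n-I_n\to0$ in probability. Probabilities refer to the data and the simulation together.
\end{theorem}

So $\hat Q$ maximizes the evidence lower bound of the true likelihood up to $o_P(1)$. Its center attains the information bound, and its credible ellipses have asymptotically nominal coverage.

\medskip
\noindent{\bf Sketch of proof of Theorem \ref{thm:post}:}
The Lee--Yang theorem shows that the third derivatives of $\psi_n$ are $O(n)$. The exact posterior is therefore nearly Gaussian, and the law of the data is contiguous to equilibrium at parameters within $O(n^{-1/2})$ of $\theta_0$. By Theorem \ref{thm:main}(iii), the run estimates $\nabla\psi_n(\tilde\theta)$ to within $o_P(\sqrt n)$ and $\nabla^2\psi_n(\tilde\theta)$ to within $o_P(n)$. This precision determines the Gaussian limit.

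\section{Sharpness Results}\label{sec:sharp}

Unions of complete graphs show that the power law, the field and the choice of initial state are all necessary.

\begin{proposition}\label{prop:sharp}
Let $\Gamma\ge8$ and $0<b\le1$.
\begin{enumerate}
\item[(i)] There are models in $\cF(\Gamma,b)$, with $n\to\infty$, for which $\TV(P_t(\one,\cdot),\mu)\to1$ at a time $t=n^{\Gamma/(16b)-o(1)}$. Hence Theorem \ref{thm:main}(i) cannot hold with an exponent larger than $16b/\Gamma$.
\item[(ii)] If the initial state is $-\one$, or if the field is zero, the total variation distance can be at least $\frac12-o(1)$ at time $e^{\Gamma n/8}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take a clique of even size $r$ with $J_{ij}=\Gamma/r$ and constant field $b\in[0,1]$. Then $\mu(x)\propto\exp\{\Gamma M^2/(2r)+bM\}$. All flip rates are at most one, so the stationary chain visits $\{M=0\}$ by time $t$ with probability at most $(1+rt)\mu(M=0)$. Dividing by $\mu(\pm\one)$, the probability of such a visit from $\pm\one$ is at most $(1+rt)2^re^{-\Gamma r/2\mp br}$. At $t=e^{\Gamma r/8}$ this is at most $2re^{-r}$ from $-\one$, and at most $2re^{-r-2br}$ from $\one$.

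On the other hand, $\mu(M>0)\ge\frac12-o(1)$ and $\mu(M<0)\ge e^{-2br}\mu(M>0)$. Taking $n=r$ proves (ii). For (i), take $\lceil re^{2br}\rceil$ disjoint cliques. With probability tending to one, some clique has negative magnetization under $\mu$, and none does under $P_t(\one,\cdot)$.
\end{proof}

\section{Conclusion}

For ferromagnets with bounded row sums in a nonzero field, the Gibbs and Metropolis samplers relax at a dimension-free polynomial rate from the aligned state and from the data. A slowly diverging number of sweeps then gives a variational posterior equivalent to the exact one. Some questions remain. The best exponent lies between the orders $b^4/\Gamma^2$ and $b/\Gamma$, and our constants are not meant for choosing a run length. We do not treat the uniformly random start used for simulation in \cite{KBM}. Regular graphs of diverging degree are covered by Theorem \ref{thm:main} but not by Theorem \ref{thm:post}.

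\appendix

\section{}\label{app:A}

\subsection{Preliminary notations and Lemmas}

Let $J$ be a symmetric nonnegative matrix with zero diagonal on a finite set. For complex $h$, put $Z(h)=\sum_x\exp(\frac12x^\top Jx+h\cdot x)$. The Lee--Yang theorem \cite{LY} states that $Z(h)\ne0$ whenever $\operatorname{Re}h_v>0$ for all $v$. On this region we write $\langle\cdot\rangle$ for the normalized complex average, and $\partial_v=\partial/\partial h_v$.

\begin{lemma}\label{lem:LY}
If $\operatorname{Re}h_v\ge\eta$ for all $v$, where $0<\eta\le1$, then $|\langle x_v\rangle|\le2/\eta$ and $|\langle x_ux_v\rangle|\le12/\eta^2$.
\end{lemma}

\begin{proof}
Write $Z=Z_+e^{h_v}+Z_-e^{-h_v}$, where $Z_\pm$ do not depend on $h_v$. Here $Z_+$ is the partition function of the other spins with fields $h_u+J_{uv}$, so $Z_+\ne0$. Letting $h_v$ vary shows that $Z_++\zeta Z_-\ne0$ for $0<|\zeta|<1$. Hence $|Z_-|\le|Z_+|$. Therefore $\langle x_v\rangle=(1-\rho)/(1+\rho)$ with $|\rho|\le e^{-2\eta}$, and $|\langle x_v\rangle|\le\coth\eta\le2/\eta$.

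Cauchy's estimate on a disc of radius $\eta/2$ now gives $|\partial_u\langle x_v\rangle|\le8/\eta^2$. Finally, $\langle x_ux_v\rangle=\partial_u\langle x_v\rangle+\langle x_u\rangle\langle x_v\rangle$.
\end{proof}

\begin{lemma}\label{lem:third}
Under Assumption \ref{as:rows}, all derivatives of $\psi_n$ of orders one to three are $O(n)$, uniformly on $\cN$.
\end{lemma}

\begin{proof}
Take $J=\beta A_n$ with $\beta>0$. Call a family of functions of $(\beta,h)$ {\em tame} if they are holomorphic in $h$ and, for each $\eta>0$, bounded on $\{\min_i\operatorname{Re}h_i\ge\eta\}$ uniformly in $n$, $\beta$ and the index of the family. By Lemma \ref{lem:LY}, the functions $y_k=\langle x_k\rangle$ are tame.

Products of tame functions are tame. If $G$ and the coordinates of $\xi$ are tame, then $\xi\cdot\nabla_hG$ is tame, by Cauchy's estimate on the complex line through $h$ in the direction $\xi(h)$. For a vector $\epsilon$ of independent uniform signs,
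\[
\sum_{i,j}A_n(i,j)\partial_i\partial_jG=\E\big[(\epsilon\cdot\nabla_h)(A_n\epsilon\cdot\nabla_h)G\big],\qquad\|A_n\epsilon\|_\infty\le\gamma.
\]
So this operator also preserves tameness.

The identity $\partial_\beta Z=\frac12\sum_{i,j}A_n(i,j)\partial_i\partial_jZ$ gives
\[
\partial_\beta\log Z=\frac12\sum_{i,j}A_n(i,j)(\partial_jy_i+y_iy_j),\qquad
\partial_\beta y_k=\frac12\sum_{i,j}A_n(i,j)\partial_i\partial_jy_k+A_ny\cdot\nabla_hy_k.
\]
The second formula shows that $\partial_\beta y_k$ is tame. Differentiating it in $\beta$ shows that $\partial_\beta^2y_k$ is tame. The claim now follows from the first formula, together with $\partial_B=\one\cdot\nabla_h$ and $\partial_B\log Z=\sum_ky_k$.
\end{proof}

\subsection{Technical details of Lemma \ref{lem:clusters}}

Put $s=(X+X')/2$ and $\sigma=(X-X')/2$, so that $\sigma$ is supported on $D$ and $s$ on its complement. The weight of $(X,X')$ under $\PP_z$ is
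\[
\exp\Big\{2\sum_{i<j}J_{ij}(s_is_j+\sigma_i\sigma_j)+2h\cdot s+2z\sum_i\sigma_i\Big\}.
\]
Now include the set $\omega$ of open pairs. A closed pair inside $D$ has weight $e^{-2J_{ij}}$, whatever its signs. An open pair has weight $e^{2J_{ij}}-e^{-2J_{ij}}$ and requires $\sigma_i=\sigma_j$. A pair with exactly one end in $D$ has weight one. Thus $\sigma$ has a constant value $\sigma_C$ on each cluster $C$, and
\begin{equation}\label{eq:signs}
\text{under }\PP_0\text{, given }\cG=(s,\omega)\text{, the }\sigma_C\text{ are independent uniform signs.}
\end{equation}
Reversing $\sigma_C$ replaces $(X,X')$ by $(X^C,X'^C)$.

\begin{proof}[Proof of Lemma \ref{lem:clusters}]
Let $U=\bigcup_jC_j$, and let $E$ be the event that every $C_j$ is a cluster. On $E$, a pair with $i\in U$ and $v\notin U$ has weight $e^{-2J_{iv}}$ if $v\in D$, and weight one otherwise. In both cases the weight equals $\exp\{J_{iv}(X_vX'_v-1)\}$. Summing over the signs and open pairs inside $U$, and over everything outside $U$, gives
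\begin{equation}\label{eq:PzE}
\PP_z(E)=w_E\,\frac{Z_U(z)}{Z(h+z\one)Z(h-z\one)}\prod_{j=1}^k\cosh(2z|C_j|),
\end{equation}
where $w_E\ge0$ does not depend on $z$. Here $Z_U(z)$ is the partition function of two copies of the model on $U^c$, with fields $h\pm z\one$, in which the two copies of each $v$ are joined by the coupling $\sum_{i\in U}J_{iv}$. These new couplings are nonnegative, so this two-layer system is again a ferromagnet.

Add the two copies of $U$ to this system as isolated spins with fields $h_i\pm z$. We now have two ferromagnets on the same $2n$ sites with the same fields: this one, and the two independent copies in the denominator of \eqref{eq:PzE}. Let $\delta_e$ be the coupling of the pair $e$ in the first system minus its coupling in the second. Then $\sum_e|\delta_e|\le3\Gamma|U|$.

Interpolate linearly between the two sets of couplings, with averages $\langle\cdot\rangle_{\lambda,z}$. Every intermediate system is ferromagnetic. The fraction in \eqref{eq:PzE} equals $e^{\chi(z)}$, where
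\[
\chi(z)=\int_0^1\sum_{e=\{u,v\}}\delta_e\langle x_ux_v\rangle_{\lambda,z}\,d\lambda-\sum_{i\in U}\sum_{\pm}\log\big(2\cosh(h_i\pm z)\big).
\]
We use the branch $\log(2\cosh w)=w+\log(1+e^{-2w})$. By Lemma \ref{lem:LY}, $\chi$ is holomorphic on a neighborhood of the complex disc $|z|\le b/2$, and $|\chi|\le\kappa\Gamma|U|/b^2$ on that disc. Exchanging the two layers shows that $\chi$ is even. The Schwarz lemma therefore gives
\[
|\chi(z)-\chi(0)|\le\kappa_1\Gamma|U|\,|z|^2/b^4
\]
for a universal $\kappa_1\ge2$. At $z=\alpha$ the right side equals $\alpha|U|$. Since $\cosh(2\alpha r)\ge e^{2\alpha r}/2$, formula \eqref{eq:PzE} yields
\[
\PP_\alpha(E)\ge\PP_0(E)\,e^{-\alpha|U|}\prod_j\tfrac12e^{2\alpha|C_j|}=\PP_0(E)\prod_j\tfrac12e^{\alpha|C_j|}.\qedhere
\]
\end{proof}

We record a consequence. For a nonnegative function $q$ on the positive integers, let $q^*=\sup_rq(r)e^{-\alpha r}$. Then
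\begin{equation}\label{eq:gen}
\E_0\sum_Cq(|C|)\le2nq^*,\qquad \E_0\prod_C\big(1+q(|C|)\big)\le e^{2nq^*},
\end{equation}
where $C$ runs over the clusters. For the second bound, expand the product over collections of clusters and apply Lemma \ref{lem:clusters} to each term. The result is at most $\E_\alpha\prod_C(1+2q(|C|)e^{-\alpha|C|})$, and there are at most $n$ clusters. The first bound follows in the same way from the case $k=1$.

\subsection{Technical details of Lemma \ref{lem:transport}}

\begin{proof}[Proof of Lemma \ref{lem:transport}]
We work under $\PP_0$. Given $\cG$, order the clusters by their least elements and reveal their signs one at a time. Reversing all signs exchanges $X$ and $X'$, so $g(X)-g(X')$ has conditional mean zero. Reversing $\sigma_C$ changes it by at most $2|C|$. By \eqref{eq:signs}, its martingale decomposition has the form
\begin{equation}\label{eq:mart}
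g(X)-g(X')=\sum_C\sigma_C\tau_C,\qquad|\tau_C|\le|C|,
\end{equation}
where $\tau_C$ depends only on $\cG$ and the earlier signs.

{\em Part (a).} For $|\lambda|\le\alpha/2$, Jensen's inequality, \eqref{eq:mart} and \eqref{eq:gen} give
\[
\E e^{\lambda(g(X)-\E_\mu g)}\le\E e^{\lambda(g(X)-g(X'))}\le\E\prod_C\cosh(\lambda|C|)\le e^{Kn\lambda^2}.
\]
Here we took $q(r)=\cosh(\lambda r)-1\le\lambda^2r^2e^{\alpha r/2}$. For $|\lambda|>\alpha/2$ the bound follows from $|g-\E_\mu g|\le n$. Letting $\lambda\to0$ gives the variance bound. The entropy inequality $\lambda(\E_\nu g-\E_\mu g)\le\KL(\nu,\mu)+Kn\lambda^2$, optimized over $\lambda>0$, gives the bound on $W$.

{\em A covariance bound.} Let $\Xi_R=\sum_{|C|>R}\sigma_C\tau_C$. We claim that for every function $F$,
\begin{equation}\label{eq:key}
\Cov_\mu(F,g)\le e^{\kappa\Gamma R}\sum_i\E_\mu|\nabla_iF|+\E[F(X)\Xi_R].
\end{equation}
Since $X'$ is independent of $X$, we have $\Cov_\mu(F,g)=\E[F(X)\sum_C\sigma_C\tau_C]$. Reversing $\sigma_C$ leaves $\tau_C$ unchanged, so
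\[
\E[F(X)\sigma_C\tau_C\mid\cG]=\tfrac12\E\big[(F(X)-F(X^C))\sigma_C\tau_C\mid\cG\big].
\]
A cluster contains an open spanning tree. Given $(X,X')$, a fixed set $C$ is therefore a cluster with probability at most
\[
p_C=\sum_{\text{trees spanning }C}\ \prod_{\{i,j\}\text{ in the tree}}4J_{ij},
\]
with $p_C=1$ for a singleton. The clusters of size at most $R$ thus contribute at most
\[
\frac R2\sum_{C:\,1\le|C|\le R}p_C\,\E|F(X)-F(X^C)|.
\]
One flip changes $\mu$ by a factor of at most $e^{4\Gamma}$. Flipping the spins of $C$ in turn gives
\[
\E|F(X)-F(X^C)|\le e^{4\Gamma R}\sum_{i\in C}\E_\mu|\nabla_iF|.
\]
There are at most $4^{r-1}$ rooted plane trees with $r$ vertices. For each of them, the total weight of the labelings with root $i$ is at most $(4\Gamma)^{r-1}$, by the row-sum bound. Hence $\sum_{C\ni i,\,|C|=r}p_C\le(16\Gamma)^{r-1}$. Summing over $r\le R$ proves \eqref{eq:key}.

{\em Part (b).} Take $F=f$, so that the left side of \eqref{eq:key} is $\E_\nu g-\E_\mu g$. We have $c_i\ge e^{-4\Gamma}/2$ and $\E f(X^i)\le e^{4\Gamma}$. By the Cauchy--Schwarz inequality,
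\[
\sum_i\E_\mu|\nabla_if|\le K\sqrt{n\,\cE(\sqrt f,\sqrt f)}\le K\sqrt{n\,\cE(f,\log f)},
\]
where we used $4(\sqrt u-\sqrt v)^2\le(u-v)(\log u-\log v)$.

Next, $|\Xi_R|\le N_R:=\sum_{|C|>R}|C|$. Applying \eqref{eq:gen} with $q(r)=(e^{\alpha r/2}-1)1\{r>R\}$ gives $\log\E e^{\alpha N_R/2}\le2ne^{-\alpha R/2}$. The measure $f(X)\PP_0$ has entropy $\KL(\nu,\mu)$ relative to $\PP_0$. The entropy inequality yields
\[
\E[f(X)N_R]\le\frac2\alpha\big(\KL(\nu,\mu)+2ne^{-\alpha R/2}\big).
\]
Taking the supremum over $g$ proves (b).

{\em Part (c).} The terms of \eqref{eq:mart} are centered and orthogonal given $\cG$. So $\E\Xi_R=0$ and, by \eqref{eq:gen},
\[
\E\Xi_R^2\le\E\sum_{|C|>R}|C|^2\le Kne^{-\alpha R/2}.
\]
Apply the Cauchy--Schwarz inequality to both terms of \eqref{eq:key}.
\end{proof}

\subsection{Technical details of Lemma \ref{lem:anneal}}

\begin{proof}[Proof of Lemma \ref{lem:anneal}]
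Let $\nu_s$ be the law at time $s$, which has full support. Put $f_s=\nu_s/\mu^{s/t}$ and $k(s)=\KL(\nu_s,\mu^{s/t})$. Let $\mathcal I_s=\cE(f_s,\log f_s)$, with the Dirichlet form of the model at time $s$. The function
\[
g(x)=\tfrac12x^\top(J^1-J^0)x+(h^1-h^0)\cdot x
\]
is $8\Gamma$-Lipschitz, and $\partial_s\log\mu^{s/t}=(g-\E_{\mu^{s/t}}g)/t$. The forward equation and reversibility give
\[
k'(s)=-\mathcal I_s-\frac1t\big(\E_{\nu_s}g-\E_{\mu^{s/t}}g\big).
\]
By Lemma \ref{lem:transport}(b),
\begin{align*}
k'(s)&\le-\mathcal I_s+\frac Kt\Big(e^{\kappa\Gamma R}\sqrt{n\mathcal I_s}+k(s)+ne^{-\alpha R/2}\Big)\\
&\le\frac Kt\,k(s)+\frac{Kn}{t}\Big(\frac{e^{2\kappa\Gamma R}}t+e^{-\alpha R/2}\Big),
\end{align*}
where the second line maximizes over $\mathcal I_s\ge0$. Since $k(0)=0$, Gronwall's inequality on $[0,t]$ gives
\[
k(t)\le Kn\big(e^{2\kappa\Gamma R}/t+e^{-\alpha R/2}\big).
\]
Choose $R=1+\lfloor\log t/(4\kappa\Gamma)\rfloor$. Then $k(t)\le Kn(t^{-1/2}+t^{-\alpha/(8\kappa\Gamma)})$, which proves the lemma.
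\end{proof}

\section{}\label{app:B}

\subsection{Proof of Theorem \ref{thm:main}}

We use the basic coupling of two spin systems \cite[Section III.1]{Liggett}. At a site where they agree, both flip at the smaller of the two rates, and the faster one flips alone at the excess rate. At a site where they disagree, they flip independently. Suppose the systems have the same $J\ge0$ and possibly time-dependent fields $h\le h'$. Since $\phi$ is nonincreasing, this coupling preserves the coordinatewise order.

\medskip
\noindent{\em Part (i).} Write $t=t_1+t_2$ with $t_1=(16\Gamma+4)t_2$. We may assume $t_2\ge1$, since otherwise the bound is trivial for large $K$. Consider the schedule that holds the field at $h^*=h+3\Gamma\one$ during $[0,t_1]$, and lowers it linearly to $h$ during $[t_1,t]$. Let $Y^+$ and $Y$ follow this schedule, started from $\one$ and from the equilibrium measure of $(J,h^*)$ respectively.

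Lemmas \ref{lem:anneal} and \ref{lem:transport}(a), applied in $\cF(4\Gamma,b)$, give
\begin{equation}\label{eq:Y}
\E M(Y_t)-\E_\mu M\le Kn\,t_2^{-b^4/(\kappa\Gamma^2)}.
\end{equation}

Couple $Y\le Y^+$, and let $\delta(s)=\E\,d(Y_s,Y^+_s)$. Let $L$ be a Lipschitz constant for $u\mapsto\phi(\pm u)$ on an interval containing all the local fields. A new disagreement appears at site $i$ at rate at most $2L\sum_jJ_{ij}1\{Y_s(j)\ne Y^+_s(j)\}$. The total rate of new disagreements is therefore at most $2L\Gamma\,d(Y_s,Y^+_s)$.

During $[0,t_1]$ all local fields are at least $2\Gamma$. We can then take $L=2e^{-4\Gamma}$, and each disagreement disappears at rate at least $\phi(-2\Gamma)\ge\frac12$. Thus
\[
\delta'\le\big(4\Gamma e^{-4\Gamma}-\tfrac12\big)\delta\le-\delta/4.
\]
During $[t_1,t]$ we take $L=2$ and obtain $\delta'\le4\Gamma\delta$. Consequently
\begin{equation}\label{eq:delta}
\delta(t)\le ne^{-t_1/4+4\Gamma t_2}=ne^{-t_2}.
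\end{equation}

Let $X^+$ be the original chain, with constant field $h$, started from $\one$. The scheduled field is always at least $h$, so $\E M(X^+_t)\le\E M(Y^+_t)$. Now couple $X^+$ above a stationary chain $X$ with field $h$. By \eqref{eq:Y} and \eqref{eq:delta},
\begin{equation}\label{eq:coupled}
\E\,d(X^+_t,X_t)=\tfrac12\big(\E M(X^+_t)-\E_\mu M\big)\le Knt^{-a},
\end{equation}
provided $\kappa_0$ is large enough. This proves (i).

\medskip
\noindent{\em Part (ii).} Given $X_0=x$, the pair $(X^+_t,X_t)$ is a coupling of $P_t(\one,\cdot)$ and $P_t(x,\cdot)$. Hence
\[
\sum_x\mu(x)\,\TV(P_t(x,\cdot),P_t(\one,\cdot))\le\E\,d(X_t^+,X_t).
\]
Apply \eqref{eq:coupled}, part (i) and the triangle inequality.

\medskip
\noindent{\em Part (iii).} By reversibility, the covariance equals $\Cov_\mu(P_tg,g)=\Var_\mu(P_{t/2}g)\ge0$. For $F=P_tg$, the spectral theorem and Lemma \ref{lem:transport}(a) give $\Var_\mu F\le Kn$ and $\cE(F,F)\le\Var_\mu(g)/t\le Kn/t$. Lemma \ref{lem:transport}(c) then yields
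\[
\Cov_\mu(P_tg,g)\le Kn\big(e^{\kappa\Gamma R}t^{-1/2}+e^{-\alpha R/4}\big).
\]
Take $R=1+\lfloor\log t/(4\kappa\Gamma)\rfloor$, and enlarge $\kappa_0$ if necessary. \qed

\subsection{Proof of Corollary \ref{cor:local}}

The lower bound follows from monotonicity. For the upper bound, assume $\Delta\ge2$ and use the constants of $\cF(3\Gamma,b)$. Let $V$ be the ball of radius $r$ around $i$ in the graph of $J$, and let $S$ be the set of sites at distance exactly $r$.

Freezing the spins outside $V$ at $+1$ raises the chain. It produces a model on $V$ in $\cF(3\Gamma,b)$, with equilibrium measure $\mu^+$. By Theorem \ref{thm:main}(i),
\[
\E X_t^+(i)\le\E_{\mu^+}x_i+K\Delta^{r+1}t^{-a}.
\]
Let $\mu^{(\lambda)}$ be the full model with the field increased by $\lambda\in[0,2\Gamma]$ on $S$. Given any configuration outside $V$, the fields of $\mu^{(2\Gamma)}$ on $V$ are at least those of $\mu^+$. Hence $\E_{\mu^+}x_i\le\E_{\mu^{(2\Gamma)}}x_i$.

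By \eqref{eq:signs}, $\Cov(x_i,x_j)$ is twice the probability that $i$ and $j$ lie in the same cluster. By Lemma \ref{lem:clusters}, site $i$ lies in a cluster of size $k$ with probability at most $2e^{-\alpha k}$. A cluster joining $i$ to $S$ has more than $r$ sites. Therefore
\[
\frac d{d\lambda}\E_{\mu^{(\lambda)}}x_i=\sum_{j\in S}\Cov_{\mu^{(\lambda)}}(x_i,x_j)\le4\sum_{k>r}ke^{-\alpha k}\le Ke^{-\alpha r/2}.
\]
Integrate over $\lambda$ and choose $r=\lfloor a\log t/(2\log\Delta)\rfloor$. \qed

\subsection{Proof of Theorem \ref{thm:post}}

In this subsection constants may also depend on $\theta_0$, $\cN$, $\gamma$ and the sequence $(A_n)$. Write
\[
t=t_n,\qquad\varepsilon_n=t^{-a/3}+n^{-1/2},\qquad\zeta_n=\frac{T(X)-\nabla\psi_n(\theta_0)}{\sqrt n}.
\]

\noindent{\em Step 1: the pilot estimator and the information.}
Let $m_i=(A_nX)_i$, let $\bar m$ be their average, and put $V_n=n^{-1}\sum_i(m_i-\bar m)^2$. We use two results of \cite{GM}, numbered as in its arXiv version. Both assume Assumption \ref{as:rows}, $\beta_0>0$ and $B_0\ne0$.
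\begin{itemize}
\item (Theorem 1.15) If $\liminf n^{-1}\sum_{i,j}A_n(i,j)^2>0$, the pseudo-likelihood estimator is $\sqrt n$-consistent.
\item (Theorem 1.11) If $n^{-1}\sum_{i,j}A_n(i,j)^2\to0$ and $\liminf n^{-1}\sum_i(R_i-\bar R)^2>0$, the same holds, and $1/V_n=O_P(1)$.
\end{itemize}
By Assumption \ref{as:nondeg}, every subsequence has a further subsequence of one of these two types. Hence $\tilde\theta-\theta_0=O_P(n^{-1/2})$.

We also have $\liminf\E V_n>0$. This is immediate in the second case. In the first case, the spins have nonnegative covariances and variances bounded below, while $\Var\bar m\le K/n$ by Lemma \ref{lem:transport}(a). So
\[
\E V_n\ge\frac1n\sum_i\Var m_i-\Var\bar m\ge\frac cn\sum_{i,j}A_n(i,j)^2-\frac Kn.
\]

For a unit vector $v\in\mathbb R^2$, let $G=\sum_i\big(X_i-\tanh(\beta_0m_i+B_0)\big)(v_1m_i+v_2)$. This is a $K$-Lipschitz function of $X$, so $\Var G\le Kn$. Conditioning the $i$th term on the other spins gives
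\[
\Cov(G,v\cdot T)=\sum_i\E\big[\operatorname{sech}^2(\beta_0m_i+B_0)(v_1m_i+v_2)^2\big]\ge cn\,\E V_n.
\]
The last step holds because $n^{-1}\sum_i(m_i,1)^\top(m_i,1)$ has determinant $V_n$ and trace at most $1+\gamma^2$. By Cauchy--Schwarz, $v^\top I_nv=\Var(v\cdot T)/n\ge c$. So the eigenvalues of $I_n$ lie in $[c,K]$ for large $n$.

By Lemma \ref{lem:third}, $\log\E e^{u\cdot\zeta_n}=\frac12u^\top I_nu+O(n^{-1/2})$, uniformly for bounded $u$. Hence $I_n^{-1/2}\zeta_n$ is asymptotically standard normal.

\medskip
\noindent{\em Step 2: time averages.}
Fix $\theta\in\cN$ and consider first the stationary chain at $\theta$. Theorem \ref{thm:main}(iii) and Lemma \ref{lem:transport}(a) give, for $L$-Lipschitz $g$,
\begin{equation}\label{eq:avg}
\Var\Big(\frac1t\int_0^tg(X_s)\,ds\Big)\le KL^2nt^{-a}.
\end{equation}
For a unit vector $v$, let $\xi=v\cdot(T-\nabla\psi_n(\theta))/\sqrt n$. It is centered and $K/\sqrt n$-Lipschitz. Its time average therefore has second moment at most $Kt^{-a}$.

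The function $\min(\xi^2,r^2)$ is $Kr/\sqrt n$-Lipschitz. By Lemma \ref{lem:transport}(a), it differs from $\xi^2$ by at most $Ke^{-cr^2}$ in $L^2$. Apply \eqref{eq:avg} with $r^2$ a large multiple of $\log t$. The time average of $\xi^2$ is then within $K\varepsilon_n$ of $\E\xi^2$ in $L^2$. By polarization,
\begin{equation}\label{eq:est}
\bar T=\nabla\psi_n(\theta)+O_P(\sqrt n\,\varepsilon_n),\qquad\hat S=\nabla^2\psi_n(\theta)+O_P(n\varepsilon_n),
\end{equation}
with probability bounds uniform in $\theta\in\cN$.

Now fix $L$, let $|\theta-\theta_0|\le L/\sqrt n$, and start the chain from the data. Its path law has density $(\mu_{\theta_0}/\mu_\theta)(X_0)$ with respect to the stationary path law. By Lemma \ref{lem:third}, the second moment of this density is
\[
\exp\{\psi_n(2\theta_0-\theta)-2\psi_n(\theta_0)+\psi_n(\theta)\}\le e^{KL^2}.
\]
By Cauchy--Schwarz, \eqref{eq:est} still holds. The number of grid points within $L/\sqrt n$ of $\theta_0$ is bounded in $n$. By Step 1, $\tilde\theta$ is one of them with probability arbitrarily close to one when $L$ is large. A union bound gives \eqref{eq:est} at $\theta=\tilde\theta$.

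Lemma \ref{lem:third} also gives
\[
\nabla\psi_n(\tilde\theta)=\nabla\psi_n(\theta_0)+nI_n(\tilde\theta-\theta_0)+O_P(1),\qquad\nabla^2\psi_n(\tilde\theta)=nI_n+O_P(\sqrt n).
\]
Substituting in the definition of $\hat\theta$, we obtain
\begin{equation}\label{eq:onestep}
\hat S/n=I_n+O_P(\varepsilon_n),\qquad\sqrt n(\hat\theta-\theta_0)=I_n^{-1}\zeta_n+O_P(\varepsilon_n).
\end{equation}
This proves the assertions about $\hat\theta$ and $\hat S$. It also shows that every step of the algorithm is defined with probability tending to one.

\medskip
\noindent{\em Step 3: comparison with the posterior.}
Use the coordinates
\[
u=\sqrt n(\theta-\theta_0),\qquad w=\sqrt n\big(\beta_0\log(\beta/\beta_0),\,B-B_0\big).
\]
For $|w|\le c\sqrt n$ we have $u=w+O(|w|^2/\sqrt n)$. Let $\Phi=N(I_n^{-1}\zeta_n,I_n^{-1})$, regarded as a law for $w$. Under $\hat Q$ the vector $w$ is Gaussian. By \eqref{eq:onestep}, its mean and covariance differ from those of $\Phi$ by $O_P(\varepsilon_n)$. Hence $\KL(\hat Q,\Phi)=O_P(\varepsilon_n^2)$.

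Let $\Lambda_n(u)=\log\{\mu_\theta(X)/\mu_{\theta_0}(X)\}$, and let $p_n$ be the prior density of $w$. Define $r_n$ by
\[
\Lambda_n(u)+\log\frac{p_n(w)}{p_n(0)}=w\cdot\zeta_n-\tfrac12w^\top I_nw+r_n(w).
\]
The exact posterior of $w$ is proportional to $e^{r_n}\Phi$. Therefore
\begin{equation}\label{eq:KLsplit}
\KL(\hat Q,\Pi(\cdot\mid X))=\KL(\hat Q,\Phi)-\E_{\hat Q}r_n+\log\E_\Phi e^{r_n}.
\end{equation}
By Lemma \ref{lem:third},
\[
|r_n(w)|\le K(1+|\zeta_n|)(1+|w|^3)/\sqrt n\qquad\text{for }|w|\le c\sqrt n.
\]
Since $|T|\le Kn$, we also have $|r_n(w)|\le Kne^{K|w|/\sqrt n}$ for every $w$. The Gaussian tails of $\hat Q$ now give $\E_{\hat Q}|r_n|=O_P(n^{-1/2})$.

It remains to bound the last term of \eqref{eq:KLsplit}. On $\{|w|\le n^{1/6}\}$ the function $r_n$ is uniformly $O_P(1)$. This region therefore contributes at most $1+O_P(n^{-1/2})$ to $\E_\Phi e^{r_n}$.

Outside this region, $|u|\ge n^{1/6}/2$ for large $n$. With probability tending to one, Lemma \ref{lem:third} gives $\Lambda_n\le-cn^{1/3}$ on the circle $|u|=n^{1/6}/2$. Since $\Lambda_n$ is concave and $\Lambda_n(0)=0$, the same bound holds outside the circle. As $1/p_n(0)=O(n)$, this region contributes $O_P(ne^{-cn^{1/3}})$.

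Thus \eqref{eq:KLsplit} is $O_P(\varepsilon_n^2+n^{-1/2})=O_P(t^{-a/2}+n^{-1/2})$. \qed

\end{document}
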